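# Uniform Gaussian approximation of the Bernstein risk ratio estimator for right-censored bivariate data

Claude

*Autonomous unpublished manuscript*

**Abstract** The risk ratio of a pair $(T_1,T_2)$ compares the hazard rates of $T_1$ in the groups $\{T_2\ge t_2\}$ and $\{T_2<t_2\}$. Abrams et al. (2022) proved that its Bernstein estimator is asymptotically normal at a fixed point. They assume complete data, a copula with bounded third derivatives, and an order $m=Kn^\alpha$ with $2/5<\alpha<3/5$. We extend the estimator to independent right censoring of both components. We approximate its error by a stationary Gaussian field, uniformly on interior rectangles within the range of follow-up. We assume that the copula and its first partial derivative are locally Hölder smooth of order $\beta\le2$, with that derivative in $(0,1)$, that one censoring margin is locally Lipschitz, and that $2/(2\beta+1)<\alpha<2$. For $\beta=2$ this range is $2/5<\alpha<2$, and neither end can be moved. We deduce a Gumbel law for the maximal deviation, and confidence bands for the risk ratio surface with polynomially small coverage error. If the copula also has a positive bounded density on a strip, the estimator is efficient among regular estimators of the Bernstein-smoothed risk ratio.

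**Keywords** Bernstein estimator · Bivariate censoring · Confidence bands · Copulas · Hazard rate

## 1 Introduction

Conditional hazard rates show how the association between two event times changes over time, and their ratios can be read off from the survival copula.

Let $T_1,T_2$ be positive event times with continuous survival functions $S_1,S_2$, and write $\mathrm P(T_1>t_1,T_2>t_2)=C[S_1(t_1),S_2(t_2)]$. Let $C^{(1)}$ be the derivative of the copula $C$ in its first argument. As an alternative to the cross ratio of Clayton (1978), Abrams et al. (2022) introduced the risk ratio

$$
\mathrm{RR}(t_1,t_2)=\frac{\lambda(t_1\mid T_2\ge t_2)}{\lambda(t_1\mid T_2<t_2)}=\frac{C^{(1)}(u,v)}{1-C^{(1)}(u,v)}\times\frac{u-C(u,v)}{C(u,v)},\tag{1}
$$

where $u=S_1(t_1)$ and $v=S_2(t_2)$. They estimate it using the empirical Bernstein copula of order $m$. Their Theorem 1, which builds on Janssen et al. (2016), gives asymptotic normality at one point for complete data. It requires $m=Kn^\alpha$ with $2/5<\alpha<3/5$, and bounded third derivatives of $C$ on $(0,1)^2$. They leave open the case of right-censored data and that of the empirical beta copula of Segers et al. (2017), which has $m=n$.

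Later, Sercik et al. (2026) used Bernstein estimators of the copula and its derivatives to estimate the cross ratio under univariate censoring. For complete data, Schärer and Trutschnig (2026) proved uniform consistency of the Bernstein estimator of a continuous $C^{(1)}$ when $\alpha<1/2$. For other smoothers, Gaussian approximations at a fixed covariate value are given by Horváth and Yandell (1988) and, with censored responses, by Van Keilegom and Veraverbeke (1997). Cattaneo et al. (2022) approximate conditional density estimators in both arguments for complete data. We know of no limit theorem for the risk ratio under general bivariate censoring, and of none that is uniform in $(t_1,t_2)$.

In this paper we prove a result that is both. Under local conditions on the copula and the censoring law, Theorem 1 approximates the error surface on an interior rectangle by a stationary Gaussian field. It contains the theorem of Abrams et al. (2022). Under their assumptions it widens the range to $2/5<\alpha<2$, which includes the empirical beta copula.

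Several ingredients are borrowed. Weighted Kaplan–Meier estimators are due to Beran (1981), and Akritas and Van Keilegom (2003) used them with weights on the uncensored values of a censored conditioning variable. Conditioning on the first coordinates is the device of induced order statistics (Bhattacharya, 1974). We use Zaitsev's coupling on a grid as in Berthet and Mason (2006). The passage to confidence bands follows Bickel and Rosenblatt (1973) and Chernozhukov et al. (2014).

Section 2 defines the estimator and Section 3 contains the main theorem. Confidence bands are derived in Section 4. Section 5 treats optimality of the variance and of the range of orders, and Section 6 discusses what remains open.

## 2 Methods and materials

### 2.1 Nonparametric estimator

The censoring times $(Z_1,Z_2)\in(0,\infty]^2$ are independent of $(T_1,T_2)$. Put $G(s,t)=\mathrm P(Z_1\ge s,Z_2\ge t)$. The dependence between $Z_1$ and $Z_2$ is arbitrary, so univariate censoring ($Z_1=Z_2$) and complete data ($Z_1=Z_2=\infty$) are included. We observe $n$ independent copies $(Y_{1j},\Delta_{1j},Y_{2j},\Delta_{2j})$ of $Y_i=T_i\wedge Z_i$ and $\Delta_i=\mathbb 1(T_i\le Z_i)$, $i=1,2$.

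Let $S_{1n},S_{2n}$ be the marginal Kaplan–Meier estimators, with $S_{in}^{-1}(u)=\inf\{t\ge0:S_{in}(t)\le u\}$. For nonnegative weights $w=(w_j)$, and with $0/0=0$, put

$$
\mathrm{KM}[w](t)=\prod_{j:\,Y_{2j}\le t,\ \Delta_{2j}=1}\Big\{1-\frac{w_j}{\sum_iw_i\mathbb 1(Y_{2i}\ge Y_{2j})}\Big\}.
$$

To estimate $C$ we smooth the estimator $S_n$ of Campbell and Földes (1982). With $P_{m,k}(u)=\binom mku^k(1-u)^{m-k}$, let

$$
\begin{aligned}
S_n(s,t)&=S_{1n}(s)\,\mathrm{KM}[(\mathbb 1(Y_{1j}>s))_j](t),\qquad C_n(u,v)=S_n[S_{1n}^{-1}(u),S_{2n}^{-1}(v)],\\
C_{m,n}(u,v)&=\sum_{k=0}^m\sum_{l=0}^mC_n\Big(\frac km,\frac lm\Big)P_{m,k}(u)P_{m,l}(v).
\end{aligned}
$$

To estimate $C^{(1)}$, call $j$ *uncensored* if $\Delta_{1j}=1$. For such $j$ let $u_j=S_{1n}(Y_{1j}-)$, $p_j=u_j-S_{1n}(Y_{1j})$ and

$$
w_j(u)=p_jf_u(u_j),\qquad f_u(z)=mP_{m-1,\lceil mz\rceil-1}(u),\quad 0<z\le1.
$$

Put $w_j(u)=0$ for all other $j$. With $w_+=\sum_jw_j$ and $q_l=S_{2n}^{-1}(l/m)$, define

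$$
D_{m,n}(u,v)=w_+(u)\sum_{l=0}^m\mathrm{KM}[w(u)](q_l)\,P_{m,l}(v).
$$

Writing $\hat u=S_{1n}(t_1)$ and $\hat v=S_{2n}(t_2)$, our estimator is

$$
\widehat{\mathrm{RR}}_m(t_1,t_2)=\frac{D_{m,n}(\hat u,\hat v)}{1-D_{m,n}(\hat u,\hat v)}\times\frac{\hat u-C_{m,n}(\hat u,\hat v)}{C_{m,n}(\hat u,\hat v)}.\tag{2}
$$

Estimates and logarithms that are undefined are given an arbitrary fixed value.

### 2.2 Computational formulas

For complete data, $C_n$ is the empirical survival copula, $p_j=1/n$, and $w_+\mathrm{KM}[w](t)=\sum_jw_j\mathbb 1(T_{2j}>t)$. Moreover,

$$
C_n\Big(\frac{k+1}m,\frac lm\Big)-C_n\Big(\frac km,\frac lm\Big)=\frac1n\sum_j\mathbb 1(\lceil mu_j\rceil-1=k,\ T_{2j}>q_l).
$$

Hence $D_{m,n}=C^{(1)}_{m,n}$, and (2) is exactly the estimator defined in Section 2.1 of Abrams et al. (2022).

Standard errors have a Greenwood form. With $\nu=n/m^{1/2}$ and $w_j=w_j(\hat u)$, put

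$$
\hat\kappa(t_1,t_2)=\sum_{j:\,Y_{2j}\le t_2,\ \Delta_{2j}=1}\frac{w_+w_j}{\{\sum_iw_i\mathbb 1(Y_{2i}\ge Y_{2j})\}^2},\qquad
\hat\sigma^2(t_1,t_2)=\frac{\nu\,\hat\kappa(t_1,t_2)\sum_jw_j^2}{w_+^2\{1-D_{m,n}(\hat u,\hat v)\}^2}.
$$

### 2.3 Local smoothness and Archimedean copulas

Let $I=I_1\times I_2$ be a compact rectangle, possibly a segment or a point. We assume that $S_i(I_i)$ lies in the interior of a compact interval $J_i\subset(0,1)$, and we put $\tau_i=S_i^{-1}(\min J_i)$.

Let $0<\beta\le2$ and $\gamma=\min(\beta,1)$. If $\beta\le1$, a function is $\beta$-smooth when it is Hölder of order $\beta$. If $\beta>1$, it is $\beta$-smooth when its gradient is Hölder of order $\beta-1$. We call $C$ *locally $\beta$-smooth* if

- $C$ and $C^{(1)}$ are $\beta$-smooth on $J_1\times J_2$, and $0<C^{(1)}<1$ there;
- $|C^{(1)}(u,v)-C^{(1)}(u',v)|\le c|u-u'|^\gamma$ for some $c$, all $u,u'\in J_1$ and all $v\in[\min J_2,1]$.

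The assumptions of Abrams et al. (2022) imply this for a single point $I$, with $\beta=2$ and small $J_1,J_2$. They also force a bounded copula density, and so exclude the Clayton ($\theta>0$) and Gumbel ($\theta>1$) copulas.

These two families and the Frank family are locally $2$-smooth for all $J_1,J_2$. Indeed, their densities are positive, and $C^{(1)}(u,v)$ is an infinitely differentiable function of $u\in J_1$ and, respectively, of $v^{-\theta}-1$, $(-\log v)^\theta$ or $v$.

## 3 Gaussian approximation of the Bernstein risk ratio estimator

Let $D(t_1,t_2)=C^{(1)}[S_1(t_1),S_2(t_2)]=\mathrm P(T_2>t_2\mid T_1=t_1)$ and $G(t\mid s)=G(s,t)/G(s,0)$. Define

$$
\kappa(t_1,t_2)=\int_0^{t_2}\frac{\mathrm d_t\{1/D(t_1,t)\}}{G(t\mid t_1)},\qquad
\sigma^2(t_1,t_2)=\frac{\kappa(t_1,t_2)}{2G(t_1,0)\{1-D(t_1,t_2)\}^2\sqrt{\pi S_1(t_1)[1-S_1(t_1)]}}.
$$

Let $\vartheta(u)=2\arcsin\sqrt u$. Let $X$ be a continuous centred Gaussian field on $\mathbb R^2$ with covariance $\exp\{-(x-x')^2/4-|y-y'|/2\}$. With $\varphi$ the standard normal density and $W$ a planar white noise, it can be written as

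$$
X(x,y)=(4\pi)^{1/4}e^{-y/2}\int\varphi(x-z)\,W(\mathrm dz\times[0,e^y]).\tag{3}
$$

Finally, let $\mathcal F$ be the $\sigma$-field generated by the pairs $(Y_{1j},\Delta_{1j})$, $j\le n$.

**Theorem 1** *Assume*

*(C1) $C$ is locally $\beta$-smooth for some $0<\beta\le2$;*

*(C2) $G(\tau_1,\tau_2)>0$, and $|G(s,0)-G(s',0)|\le c|S_1(s)-S_1(s')|$ for some $c$ whenever $S_1(s),S_1(s')\in J_1$;*

*(C3) $m\sim Kn^\alpha$ with $2/(2\beta+1)<\alpha<2$ and $K>0$.*

*Then there are $\varepsilon>0$ and, on an enlarged probability space, copies $X_n$ of $X$ independent of $\mathcal F$ such that*

$$
\sup_{(t_1,t_2)\in I}\left|\Big(\frac n{m^{1/2}}\Big)^{1/2}\frac{\log\widehat{\mathrm{RR}}_m(t_1,t_2)-\log\mathrm{RR}(t_1,t_2)}{\sigma(t_1,t_2)}-X_n\big(m^{1/2}\vartheta[S_{1n}(t_1)],\log\kappa(t_1,t_2)\big)\right|\le n^{-\varepsilon}
$$

*with probability $1-O(n^{-p})$ for every $p$. The same holds with $\hat\sigma$ in place of $\sigma$. In particular, for $(t_1,t_2)\in I$,*

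$$
\Big(\frac n{m^{1/2}}\Big)^{1/2}\big[\widehat{\mathrm{RR}}_m(t_1,t_2)-\mathrm{RR}(t_1,t_2)\big]\xrightarrow{d}\mathcal N\big(0,\mathrm{RR}^2(t_1,t_2)\,\sigma^2(t_1,t_2)\big).\tag{4}
$$

For complete data, (C2) holds trivially and $\kappa=(1-D)/D$. Then (4) is the limit found by Abrams et al. (2022).

Their bound $\alpha<3/5$ arises when $S_{1n},S_{2n}$ are replaced by $S_1,S_2$ inside the Bernstein weights. We avoid that step by conditioning on $\mathcal F$, which fixes the weights $w_j(\hat u)$ and leaves the second coordinates independent. Lemmas 1 and 2 describe the weights. Lemmas 3–5 reduce the error to a weighted sum of martingales, and Lemma 6 couples this sum with $X$.

**Conventions.** The estimators use only the position of each event time relative to the other event times, the censoring times and $t_1,t_2$. These positions are almost surely preserved by the maps $1-S_i$ (a censoring time mapped to $0$ is read as $0+$). The conditions and the functions $\kappa,\sigma$ carry over. In the proofs we therefore take $S_i(t)=1-t$. Then $I_i$ lies in the interior of $U_i=1-J_i$, whose right end point is $\tau_i$.

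Put $u=1-t_1$, $v=1-t_2$ and $h=m^{-1/2}$, so that $\nu=nh$. The symbols $D,\kappa,\sigma$ without arguments refer to $(t_1,t_2)$, and $c$ is a generic constant.

An event holds *with high probability* (w.h.p.) if its probability is $1-O(n^{-p})$ for every $p$. Adapting the stochastic domination of Erdős et al. (2013), we write $A=O_*(b)$ if, for every $\eta>0$, w.h.p. $|A|\le n^\eta b$ simultaneously for all values of the free arguments and indices. We write $A=o_*(b)$ if $A=O_*(n^{-\varepsilon}b)$ for some $\varepsilon>0$. A term is *negligible* if it is $O_*(n^{-p})$ for every $p$.

The lemmas below use only (C1), (C2) and $0<\alpha<2$, under which $h$ and $1/\nu$ are $o_*(1)$. The lower bound in (C3) says that $h^\beta=o_*(\nu^{-1/2})$.

For $s,s'\in U_1$ and $t,t'\in[0,\tau_2]$, the values $D(s,t)$ and $G(t\mid s)$ are bounded away from zero, and

$$
\begin{gathered}
\mathrm{TV}\{G(\cdot\mid s)-G(\cdot\mid s')\}\le c|s-s'|,\\
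|D(s,t)-D(s',t')|+|\kappa(s,t)-\kappa(s',t')|\le c\big(|s-s'|^\gamma+|t-t'|^{\gamma/2}\big),
\end{gathered}\tag{5}
$$

where TV denotes total variation. The first bound follows from (C2), because the events $\{Z_1\ge s\}$ are nested. The bound for $D$ in $s$ is part of (C1). For $t<t'$, the nonnegative function $D(\cdot,t)-D(\cdot,t')$ has integral $t'-t$. Averaging it over a subinterval of $U_1$ that contains $s$ and has length $|U_1|(t'-t)^{1/2}$ gives the bound in $t$. The bound for $\kappa$ then follows by integration by parts. On $I$, the quantities $1-D$, $\kappa$, $C(u,v)$ and $u-C(u,v)$ are also bounded away from zero.

We use two standard inequalities.

- **(E)** A martingale $M$ started at zero, with jumps at most $b$ and predictable variation at most $V$, satisfies $\mathrm P(\sup|M|\ge z)\le2\exp\{-z^2/(2V+2bz)\}$ (van de Geer, 1995, Lemma 2.1). This includes sums of independent bounded centred variables.
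- **(G)** Let $Y$ be a continuous centred Gaussian field on a subset of $[-n^2,n^2]^k$, with $k$ fixed. Suppose $\mathrm E\{Y(z)-Y(z')\}^2\le c|z-z'|$ and $\operatorname{Var}Y(z)\le b^2$, where $1/n\le b\le c$. Then $\mathrm E\sup|Y|=O(b\sqrt{\log n})$ and $\sup|Y|=O_*(b)$. This follows from the inequalities of Dudley and Borell (Adler and Taylor, 2007, Theorems 1.3.3 and 2.1.1).

**The leading term.** Call an uncensored $j$ *active* if $|u_j-\hat u|\le h\log n$. Let $\omega_j$ be the weights $w_j(\hat u)$, restricted to active $j$ and normalized to sum to one. Put

$$
x=m^{1/2}\vartheta(\hat u),\qquad x_j=m^{1/2}\vartheta(u_j),\qquad\rho=\nu\,G(t_1,0)\sqrt{u(1-u)}.
$$

Given $\mathcal F$, the pairs $(Y_{2j},\Delta_{2j})$ are independent. Let $j$ be uncensored with $Y_{1j}\in U_1$; by Lemma 1 this covers all active $j$ w.h.p. Given $\mathcal F$, the variables $T_{2j}$ and $Z_{2j}$ are then independent, with survival functions $D_j=D(Y_{1j},\cdot)$ and $G_j=G(\cdot\mid Y_{1j})$. For $t\le\tau_2$ put $\Lambda_j=-\log D_j$, $H_j=D_jG_j$, $N_j(t)=\Delta_{2j}\mathbb 1(Y_{2j}\le t)$ and

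$$
M_j(t)=N_j(t)-\Lambda_j(t\wedge Y_{2j}),\qquad\xi_j(t)=-\int_0^t\frac{\mathrm dM_j}{H_j},\qquad L_n(t)=\sum_j\omega_j\xi_j(t).
$$

Given $\mathcal F$, the $\xi_j$ are independent bounded martingales without common jumps, and their covariance functions are $\kappa(Y_{1j},t\wedge t')$. Apply (E) on each of $O(1/\ell)$ intervals of length $\ell\in[1/n,1]$ and use (5). For $\mathcal F$-measurable $c_j$ this gives

$$
\sup_{|t-t'|\le\ell}\Big|\sum_jc_j\{\xi_j(t)-\xi_j(t')\}\Big|=O_*\Big(\ell^{\gamma/4}\Big(\sum_jc_j^2\Big)^{1/2}+\max_j|c_j|\Big).\tag{6}
$$

The weights depend on $t_1$ only through $\hat u$, which takes at most $n+1$ values. A union bound therefore makes such conditional bounds uniform in $t_1$.

*Proof of Theorem 1* By (C3) and Lemmas 1, 4 and 5, each of

$$
\hat u-u,\qquad D_{m,n}(\hat u,\hat v)-D-DL_n(t_2),\qquad C_{m,n}(\hat u,\hat v)-C(u,v)
$$

is $o_*(\nu^{-1/2})$. By (6) and Lemma 2, $L_n=O_*(\nu^{-1/2})$. A Taylor expansion of the logarithm of (2) gives

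$$
\log\widehat{\mathrm{RR}}_m-\log\mathrm{RR}=\frac{L_n(t_2)}{1-D}+o_*(\nu^{-1/2}).\tag{7}
$$

Since $\sigma^2=\nu\kappa/\{2\sqrt\pi\rho(1-D)^2\}$, the approximation follows from Lemma 6. We may replace $\sigma$ by $\hat\sigma$, because $\hat\sigma-\sigma=o_*(1)$ by Lemma 4 and $X_n(x,\log\kappa)=O_*(1)$ by (G). Finally, $x$ is $\mathcal F$-measurable, so $X_n(x,\log\kappa)$ is standard normal. The delta method gives (4). □

**Lemma 1**

*(a) For $i=1,2$ and $s,s'\in[0,\tau_i]$,*
$$S_{in}(s)-S_{in}(s')=s'-s+O_*\big((|s'-s|/n)^{1/2}+1/n\big).$$

*(b) For uncensored $j$ with $Y_{1j}\le\tau_1$, we have $nG(Y_{1j},0)p_j=1+O_*(n^{-1/2})$.*

*(c) For uncensored $j$ with $|u_j-\hat u|\le h\log^2n$, and for $|l/m-\hat v|\le h\log n$,*
$$Y_{1j}-t_1=\hat u-u_j+O_*(h\nu^{-1/2}),\qquad q_l-t_2=\hat v-l/m+O_*(h\nu^{-1/2}).$$

*Proof* The function $y(s)=\mathrm P(Y_i\ge s)$ is bounded away from zero on $[0,\tau_i]$. By the Dvoretzky–Kiefer–Wolfowitz inequality, its empirical version satisfies $y_n/y=1+O_*(n^{-1/2})$. So for $s<s'$,

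$$
\log\frac{S_{in}(s)}{S_{in}(s')}=\{1+O_*(n^{-1/2})\}\,\frac1n\sum_j\frac{\Delta_{ij}\mathbb 1(s<Y_{ij}\le s')}{y(Y_{ij})}.
$$

The summands are bounded, with mean $\log\{(1-s)/(1-s')\}$ and variance $O(s'-s)$. Apply (E) on a grid of mesh $1/n$ and use monotonicity between grid points. This shows that $S_{in}(s')/S_{in}(s)=(1-s')/(1-s)$, up to the error in (a). Taking $s=0$ gives $S_{in}(s')=1-s'+O_*(n^{-1/2})$, and (a) follows. Part (b) follows from $p_j=u_j/\{ny_n(Y_{1j})\}$.

In (c), monotonicity and (a) show that w.h.p. $Y_{1j}\in U_1$ and $q_l\in U_2$. Also $S_{2n}(q_l)=l/m+O_*(1/n)$. By (a), each distance $r=|Y_{1j}-t_1|$ or $r=|q_l-t_2|$ satisfies $r=O_*(h+(r/n)^{1/2})$, so $r=O_*(h)$. Now apply (a) again, noting that $(h/n)^{1/2}=h\nu^{-1/2}$. □

**Lemma 2**

*(a) The total weight $w_j(\hat u)$ of the inactive $j$ is negligible, and*
$$w_+(\hat u)=1+O_*(1/\nu),\qquad\sum_j\omega_j(u_j-\hat u)=(\tfrac12-\hat u)/m+O_*(1/n).$$

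*(b) Within distance $2\log^2n$ of $x$, consecutive points $x_j$ are $\{1+o_*(1)\}/\rho$ apart, and $\rho\,\omega_j=\varphi(x-x_j)+o_*(1)$.*

*(c) $\max_j\omega_j=O_*(1/\nu)$ and $2\sqrt\pi\rho\sum_j\omega_j^2=1+o_*(1)$.*

*Proof* The function $f=f_{\hat u}$ is a unimodal probability density with mean $\hat u+(\frac12-\hat u)/m$. By Hoeffding's inequality, $f(z)\le me^{-\log^2n}$ when $|z-\hat u|>h\log n$ and $n$ is large. For the other $z$, the local de Moivre–Laplace theorem and $\vartheta'(z)=\{z(1-z)\}^{-1/2}$ give

$$
f(z)=\frac{\varphi(x-m^{1/2}\vartheta(z))+O_*(h)}{h\sqrt{\hat u(1-\hat u)}}.\tag{8}
$$

Let $f^\circ$ be the restriction of $f$ to $|z-\hat u|\le h\log n$. This window is covered by the disjoint intervals $(u_j-p_j,u_j]$, whose lengths there are $O_*(1/n)$. So for $g$ supported in the window, $\sum_jp_jg(u_j)-\int g=O_*(\mathrm{TV}(g)/n)$. The functions $f^\circ(z)$ and $(z-\hat u)f^\circ(z)$ have variation $O_*(1/h)$ and $O_*(1)$. This proves (a).

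For the points in (b), Lemma 1 and (C2) give $p_j=\{1+o_*(1)\}/\{nG(t_1,0)\}$. The gaps are $m^{1/2}\{\vartheta(u_j)-\vartheta(u_j-p_j)\}$, which gives the first claim. The second follows from (8) and (a); for inactive $j$, $\varphi(x-x_j)$ is negligible. Part (c) follows from (b) by a Riemann sum for $\int\varphi^2=1/(2\sqrt\pi)$. □

**Lemma 3** *Let $\bar D=\sum_j\omega_jD_j$. For $t\le\tau_2$,*

$$
\mathrm{KM}[w(\hat u)](t)=\bar D(t)\{1+L_n(t)\}+O_*(h^{1+\gamma})+o_*(\nu^{-1/2}).
$$

*For complete data the term $O_*(h^{1+\gamma})$ is absent.*

*Proof* Let $\hat H(t)=\sum_j\omega_j\mathbb 1(Y_{2j}\ge t)$. Apply (E) on both sides of each $k/n$-quantile of its conditional mean, and use monotonicity. This gives $\hat H=\sum_j\omega_jH_j+O_*(\nu^{-1/2})$. By (5) and Lemma 1(c),

$$
\hat H-H_j=o_*(1)\quad\text{on }[0,\tau_2],\text{ for active }j.\tag{9}
$$

In particular, $\hat H$ is bounded away from zero w.h.p. For factors in $[0,1]$ we have $|\prod a_j-\prod b_j|\le\sum|a_j-b_j|$. So by Lemma 2(a), replacing $w(\hat u)$ by $\omega$ has a negligible effect.

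Put $\bar\Lambda=-\log\bar D$ and $Q(t)=\sum_j\omega_j(\Lambda_j-\bar\Lambda)(t\wedge Y_{2j})$. Up to an error $O_*(1/\nu)$, the quantity $-\log\mathrm{KM}[\omega](t)$ equals

$$
\sum_j\omega_j\int_0^t\frac{\mathrm dN_j}{\hat H}=\bar\Lambda(t)-L_n(t)+\sum_j\omega_j\int_0^t\Big(\frac1{\hat H}-\frac1{H_j}\Big)\mathrm dM_j+\int_0^t\frac{\mathrm dQ}{\hat H}.\tag{10}
$$

The integrands in the third term are predictable. By (9), truncating them at $\pm n^{-\varepsilon}$ changes nothing w.h.p. if $\varepsilon$ is small. After truncation, (E) and Lemma 2(c) show that this term is $o_*(\nu^{-1/2})$.

Since $1/\hat H$ is monotone and bounded, integration by parts bounds the last term by $c\sup|Q|$. The $j$th summand of $Q$ is at most $\omega_j\sup|\Lambda_j-\bar\Lambda|=O_*(\omega_jh^\gamma)$. Apply (E) on a grid of mesh $n^{-2/\gamma}$ and use (5) between grid points. This gives

$$
Q-\mathrm E(Q\mid\mathcal F)=O_*(h^\gamma\nu^{-1/2}).
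$$

For the conditional mean, put $e_j=D_j/\bar D-1=O_*(h^\gamma)$. Then $D_j\,\mathrm d(\Lambda_j-\bar\Lambda)=-\bar D\,\mathrm de_j$ and $\sum_j\omega_je_j=0$. So, for any fixed active $i$,

$$
\mathrm E\{Q(t)\mid\mathcal F\}=-\sum_j\omega_j\int_0^tG_j\bar D\,\mathrm de_j=-\sum_j\omega_j\int_0^t(G_j-G_i)\bar D\,\mathrm de_j.
$$

This vanishes for complete data. In general, $(G_j-G_i)\bar D$ has supremum and variation $O_*(h)$ by (5), so integration by parts gives the bound $O_*(h^{1+\gamma})$. Exponentiating (10) completes the proof. □

**Lemma 4** *Let $D^*=\sum_j\sum_l\omega_jP_{m,l}(\hat v)D(Y_{1j},q_l)$, where $l$ is restricted to $|l/m-\hat v|\le h\log n$. Then*

$$
D_{m,n}(\hat u,\hat v)=D^*+DL_n(t_2)+O_*(h^{1+\gamma})+o_*(\nu^{-1/2}),\qquad D^*=D+O_*(h^\beta+h\nu^{-1/2}).
$$

*For complete data the term $O_*(h^{1+\gamma})$ is absent; in general it is $O_*(h^\beta)$. Moreover, $\hat\kappa-\kappa$ and $\hat\sigma-\sigma$ are $o_*(1)$.*

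*Proof* The omitted $l$ have negligible total weight by Hoeffding's inequality. For the others, $q_l-t_2=O_*(h)$. Hence $\bar D(q_l)=D+o_*(1)$ by (5), and $L_n(q_l)=L_n(t_2)+o_*(\nu^{-1/2})$ by (6). Lemmas 2(a) and 3 now give the first expansion.

For $\beta\le1$, the second expansion is immediate from (C1). For $\beta>1$, expand $D$ to first order at $(t_1,t_2)$, with remainder $O_*(h^\beta)$. By Lemmas 1(c) and 2(a), the weighted averages of $Y_{1j}-t_1$ and of $q_l-t_2$ are $O_*(h^2+h\nu^{-1/2})$, as required.

By (9), $\hat\kappa=\sum_j\omega_j\int_0^{t_2}H_j^{-2}\,\mathrm dN_j+o_*(1)$. This sum is monotone in $t_2$, and its conditional mean is $\sum_j\omega_j\kappa(Y_{1j},t_2)=\kappa+o_*(1)$. Applying (E) on a grid gives $\hat\kappa=\kappa+o_*(1)$. The claim for $\hat\sigma$ then follows from Lemma 2(c). □

Let $B_m$ be defined as $C_{m,n}$, with $C$ in place of $C_n$.

**Lemma 5** $C_{m,n}(\hat u,\hat v)=B_m(\hat u,\hat v)+O_*(n^{-1/2})=C(u,v)+O_*(h^\beta+n^{-1/2})$.

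*Proof* Fix $\tau'\in(\max I_1,\tau_1)$, and let $s\le\tau'$ and $t\le\tau_2$. Put

$$
y(s,t)=\mathrm P(Y_1>s,Y_2\ge t),\qquad F(s,t)=\mathrm P(Y_1>s,Y_2\le t,\Delta_2=1).
$$

The function $y$ is bounded away from zero. By the Vapnik–Chervonenkis inequality, the empirical versions $y_n,F_n$ have errors $O_*(n^{-1/2})$. Expanding the logarithm and integrating by parts, we obtain

$$
-\log\frac{S_n(s,t)}{S_{1n}(s)}=\int_0^t\frac{F_n(s,\mathrm dr)}{y_n(s,r)}+O_*(1/n)=\int_0^t\frac{F(s,\mathrm dr)}{y(s,r)}+O_*(n^{-1/2}).
$$

Because censoring is independent, the last integral equals $-\log\mathrm P(T_2>t\mid T_1>s)$. With Lemma 1(a) and the Lipschitz property of copulas, this gives $C_n-C=O_*(n^{-1/2})$ within distance $h\log n$ of $(\hat u,\hat v)$ in each coordinate. The other grid points have negligible weight, which proves the first equality. The second follows from (C1) and the binomial mean and variance. □

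The last lemma uses Theorem 1.1 of Zaitsev (1987). Let $V$ be a sum of independent centred vectors in $\mathbb R^d$, each of Euclidean norm at most $b$. Let $V'$ be centred Gaussian with the same covariance. Combined with Strassen's theorem, Zaitsev's result gives, for each $\lambda>0$, a coupling with

$$
\mathrm P(|V-V'|>\lambda)\le cd^{5/2}\exp\{-\lambda/(cd^{5/2}b)\},\tag{11}
$$

where $c$ is absolute. The coupling can be carried out conditionally on $\mathcal F$ (Monrad and Philipp, 1991).

**Lemma 6** *There is a copy $X_n$ of $X$, independent of $\mathcal F$, such that*

$$
(2\sqrt\pi\rho/\kappa)^{1/2}L_n(t_2)=X_n(x,\log\kappa)+o_*(1).
$$

*Proof* Put $\delta=\nu^{-1/4}$ and $d=\lceil\nu^{1/20}\rceil$. Move $t_1$ to the smallest point of $I_1$ with the same $\hat u$; by Lemma 1(a) this is a move of $O_*(1/n)$. Move $t_2$ to the nearest of $d$ equally spaced points of $I_2$. By (5), (6) and (G), both sides change by $o_*(1)$, whichever copy $X_n$ is used. It therefore suffices to treat these at most $(n+1)d$ points.

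*Blocks.* For $i\in\mathbb Z$, let $\mathcal B_i$ be the set of uncensored $j$ with $i\delta\le x_j<(i+1)\delta$, and let $n_i=|\mathcal B_i|$. These blocks are $\mathcal F$-measurable and do not depend on $t_1$. Below, sums over $i$ are restricted to $|i\delta-x|\le\log^2n$. The corresponding blocks contain $O_*(\nu)$ indices, including all active ones. For $j\in\mathcal B_i$, Lemma 2(b) gives

$$
n_i=\rho\delta\{1+o_*(1)\},\qquad\rho^{1/2}\omega_j=(\delta/n_i)^{1/2}\varphi(x-i\delta)+o_*(\nu^{-1/2}).
$$

Put $V_i=n_i^{-1/2}\sum_{j\in\mathcal B_i}\xi_j$. Then (6), with $\ell=1$, yields

$$
\rho^{1/2}L_n(t_2)=\sum_i\delta^{1/2}\varphi(x-i\delta)V_i(t_2)+o_*(1).\tag{12}
$$

*Coupling.* Given $\mathcal F$, the $V_i$ are independent. Their covariance functions are $\kappa_i(t\wedge t')$, where $\kappa_i=n_i^{-1}\sum_{j\in\mathcal B_i}\kappa(Y_{1j},\cdot)$. For each block that occurs in (12) for some $t_1$, apply (11) to the values of $V_i$ at the $d$ grid points. Take $b=c(d/n_i)^{1/2}$ and $\lambda=d^{5/2}b\log^2n$, and treat the blocks independently. Extending the Gaussian vectors to paths, we obtain standard Brownian motions $W_i$ such that

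$$
V_i(t_2)-W_i(\kappa_i(t_2))=O_*\big(d^3(\nu\delta)^{-1/2}\big)
$$

at the grid points. For all other $i$, and on the exceptional event in $\mathcal F$ where the preceding estimates fail, use new independent Brownian motions. Given $\mathcal F$, the $W_i$ are then independent standard Brownian motions, so the family $(W_i)$ is independent of $\mathcal F$.

The coefficients in (12) sum to $O(\delta^{-1/2})$. Replacing $V_i(t_2)$ by $W_i(\kappa_i(t_2))$ therefore costs $O_*(d^3\delta^{-1}\nu^{-1/2})=O_*(\nu^{-1/10})$.

*White noise.* Using further independent randomness, construct a white noise $W$, independent of $\mathcal F$, with

$$
W([i\delta,(i+1)\delta)\times[0,r])=\delta^{1/2}W_i(r).
$$

Define $X_n$ from $W$ by (3). Given $\mathcal F$, the difference

$$
\sum_i\delta^{1/2}\varphi(x-i\delta)W_i(\kappa_i(t_2))-\int\varphi(x-z)\,W(\mathrm dz\times[0,\kappa])
$$

is centred normal. Its variance is the squared $L^2$ distance between the two integrands, which is at most $c\{\delta^2+\max_i|\kappa_i(t_2)-\kappa|\}$. This is $o_*(1)$ by (5) and Lemma 1(c). A union bound shows that the difference is $o_*(1)$, which proves the lemma. □

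## 4 Simultaneous confidence bands

Write $I_2=[t_2^-,t_2^+]$ and define

$$
\mathcal M_n=\sup_I\frac{\nu^{1/2}|\log\widehat{\mathrm{RR}}_m-\log\mathrm{RR}|}{\hat\sigma},\qquad
A=\int_{S_1(I_1)}\log\frac{\kappa(S_1^{-1}(z),t_2^+)}{\kappa(S_1^{-1}(z),t_2^-)}\,\frac{\mathrm dz}{\sqrt{z(1-z)}}.
$$

For $\mathcal E\subset\mathbb R^2$, let $\Psi_{\mathcal E}$ be the distribution function of $\sup_{\mathcal E}|X|$. Put

$$
\mathcal E_n=\big\{\big(m^{1/2}\vartheta[S_{1n}(t_1)],\log\kappa(t_1,t_2)\big):(t_1,t_2)\in I\big\}.
$$

Define $\hat{\mathcal E}_n$ in the same way with $\hat\kappa$. This is a finite set determined by the data, so the quantiles of $\Psi_{\hat{\mathcal E}_n}$ can be found by simulating $X$.

**Theorem 2** *Assume (C1)–(C3).*

*(a) For every real $y$,*

$$
\mathrm P\big(\mathcal M_n^2-\log m-2\log\log m\le y\big)\to\exp\Big(-\frac{A}{2\sqrt2\,\pi}\,e^{-y/2}\Big).
$$

*(b) Let $0<a<1$, and let $\hat z$ be the $(1-a)$-quantile of $\Psi_{\hat{\mathcal E}_n}$. For some $\varepsilon>0$, the band*

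$$
\widehat{\mathrm{RR}}_m(t_1,t_2)\exp\{\pm\hat z\,\hat\sigma(t_1,t_2)\,\nu^{-1/2}\}
$$

*covers $\mathrm{RR}$ on all of $I$ with probability $1-a+O(n^{-\varepsilon})$.*

The limit in (a) is a Gumbel law when $A>0$. Part (b) applies equally to curves with $t_2$ fixed, for which Abrams et al. (2022) give pointwise intervals.

*Proof* By Theorem 1, $\mathcal M_n=\sup_{\mathcal E_n}|X_n|+o_*(1)$, and $\mathcal E_n$ is independent of $X_n$.

(a) Put $z=(\log m+2\log\log m+y)^{1/2}$ and $\psi=z^2e^{-z^2/2}/(2\sqrt2\,\pi)$. Then $m^{1/2}\psi\to\lambda_0=e^{-y/2}/(2\sqrt2\,\pi)$.

The set $\mathcal E=\{(\vartheta[S_1(t_1)],\log\kappa(t_1,t_2)):(t_1,t_2)\in I\}$ is the region between two continuous graphs and has area $A$. Choose sets $\mathcal E^-$ and $\mathcal E^+$, each a finite union of closed rectangles with non-overlapping bases, whose areas are arbitrarily close to $A$. Take $\mathcal E^-$ in the interior of $\mathcal E$, and let $\mathcal E^+$ contain a neighbourhood of $\mathcal E$. A subscript $m$ denotes horizontal stretching by $m^{1/2}$.

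By Lemma 1(a), w.h.p. $\mathcal E_n\subset\mathcal E_m^+$, and every point of $\mathcal E_m^-$ is within $O_*(1/\nu)$ of $\mathcal E_n$. By (G), $\mathcal M_n$ lies between the suprema of $|X_n|$ over these two sets, up to $o_*(1)$. An error $o_*(1)$ in $z$ changes $y$ by $o(1)$. It therefore suffices to prove

$$
\mathrm P\Big(\sup_{\mathcal E_m^\pm}|X|\le z\Big)\to\exp(-\lambda_0|\mathcal E^\pm|).\tag{13}
$$

At a small lag $(s,t)$, the covariance of $X$ is $1-|s/2|^2-|t/2|+o(s^2+|t|)$. For a fixed rectangle $R$, Theorem 7.1 and Lemma 6.4 of Piterbarg (1996) give

$$
\mathrm P\Big(\sup_RX>z\Big)\sim\tfrac14\mathcal H_1\mathcal H_2|R|\,z^2\varphi(z),
$$

where $\mathcal H_1=1$ and $\mathcal H_2=\pi^{-1/2}$ are Pickands' constants. Differences of values of $X$ have variance at most $2$. By Borell's inequality, the probability that both $\sup_RX>z$ and $\inf_RX<-z$ is thus at most $e^{-z^2\{1+o(1)\}}$. Hence

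$$
\mathrm P\Big(\sup_R|X|>z\Big)\sim|R|\,\psi.\tag{14}
$$

Define $\tilde X$ by (3), with $\varphi$ replaced by $\{\varphi-\varphi(\log m)\}_+$. By (G), $X-\tilde X=o_*(1)$ on $\mathcal E_m^\pm$. So (14) also holds for the horizontally stationary field $\tilde X$, and it suffices to prove (13) for $\tilde X$.

Cut each stretched rectangle into cells of width one, and discard a piece of width between one and two at each end. The discarded pieces have total exceedance probability $O(\psi)\to0$. Let $A_i$ be the event that $|\tilde X|$ exceeds $z$ on cell $i$. Then $\sum_i\mathrm P(A_i)\to\lambda_0|\mathcal E^\pm|$.

Write $i\sim j$ if the two cells are within horizontal distance $2\log m$. The event $A_i$ is independent of $\{A_j:j\not\sim i\}$. Theorem 1 of Arratia et al. (1989) then gives

$$
\Big|\mathrm P\Big(\bigcap_iA_i^c\Big)-e^{-\sum_i\mathrm P(A_i)}\Big|\le\sum_{i\sim j}\mathrm P(A_i)\mathrm P(A_j)+\sum_{i\sim j,\ i\ne j}\mathrm P(A_i\cap A_j).
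$$

The first sum is $O(m^{-1/2}\log m)$. In the second, there are $O(m^{1/2})$ pairs of adjacent cells. Applying (14) to two adjacent cells and to their union gives $\mathrm P(A_i\cap A_j)=o(\psi)$.

For each of the other $O(m^{1/2}\log m)$ pairs, the correlations of $X$ between the two cells are at most $r=e^{-1/4}$. Borell's inequality, applied to sums and differences of values in the two cells, gives $\mathrm P(A_i\cap A_j)\le m^{-1/(1+r)+o(1)}$. Since $1/(1+r)>1/2$, the second sum tends to zero. This proves (13).

(b) For a centred Gaussian process of unit variance, Corollary 2.1 of Chernozhukov et al. (2014) states that

$$
\sup_z\mathrm P\big(\big|\sup|X|-z\big|\le e\big)\le4e\,(1+\mathrm E\sup|X|).
$$

Combine this with (G). For subsets of $[0,\pi m^{1/2}]\times[-c,c]$, changing $z$ by $n^{-\varepsilon}$ and $\mathcal E$ by $n^{-\varepsilon}$ in Hausdorff distance changes $\Psi_{\mathcal E}(z)$ by $O(n^{-\varepsilon/3})$, for small $\varepsilon$. Since $\hat\kappa-\kappa=o_*(1)$, it follows that

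$$
\Psi_{\hat{\mathcal E}_n}(\mathcal M_n)=\Psi_{\mathcal E_n}\Big(\sup_{\mathcal E_n}|X_n|\Big)+o_*(1).
$$

Given $\mathcal F$, the first term on the right is uniform on $(0,1)$. W.h.p. the band is well defined, and it then covers $\mathrm{RR}$ exactly when the left side is at most $1-a$. □

## 5 Optimality

### 5.1 The asymptotic variance

Our weights vanish when $T_1$ is censored, so one may ask whether information is lost. To compare estimators that smooth in the same way, we take as target $\mathrm{RR}_m$, defined by (1) with $B_m$ in place of $C$. We have

$$
B_m^{(1)}(u,v)=\int_0^1f_u(z)\sum_lC^{(1)}(z,l/m)P_{m,l}(v)\,\mathrm dz.\tag{15}
$$

Hence (C1) and (C3) give $\mathrm{RR}_m-\mathrm{RR}=O(m^{-\beta/2})=o(\nu^{-1/2})$.

Fix $(t_1,t_2)\in I$. A *local alternative* keeps the laws of $T_1$ and $(Z_1,Z_2)$, and multiplies the conditional hazard $\Lambda(s,\mathrm dt)$ of $T_2$ given $T_1=s$ by $1+\eta_n(s,t)$. Here $\eta_n$ is measurable and

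$$
|\eta_n(s,t)|\le c\,\nu^{-1/2}g_n(s)\mathbb 1(t\le\tau_2),\qquad g_n(s)=e^{-m^{1/2}|S_1(s)-S_1(t_1)|}\,\mathbb 1(S_1(s)\in J_1).
$$

An estimator $R_n$ is *regular* if $\nu^{1/2}(\log R_n-\log\mathrm{RR}_m)$ has the same limit law under all local alternatives. In this definition, $\mathrm{RR}_m$ is computed from the law that generates the data.

**Theorem 3** *Assume (C1)–(C3), and let $C$ have a density that is positive and bounded on $J_1\times(0,1)$. Then $\widehat{\mathrm{RR}}_m(t_1,t_2)$ is regular, with limit law $\mathcal N(0,\sigma^2)$. The limit law of any regular estimator is the convolution of $\mathcal N(0,\sigma^2)$ with a probability measure.*

*Proof* Let $\varphi_n$ be the $\mathcal N(t_1,h^2u(1-u))$ density, set to zero outside $U_1$. Put

$$
r_j=\frac{\nu^{1/2}\Delta_{1j}\varphi_n(Y_{1j})\,\xi_j(t_2)}{nG(Y_{1j},0)(1-D)},\qquad\zeta_j=\Delta_{1j}\int\eta_n(Y_{1j},t)\,\mathrm dM_j(t),
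$$

both being zero if $Y_{1j}\notin U_1$. These pairs are i.i.d., centred and $O(\nu^{-1/2})$.

By Lemmas 1(c) and 2(b), $\omega_j=\varphi_n(Y_{1j})/\{nG(Y_{1j},0)\}+o_*(1/\nu)$ for active $j$. The other $r_j$ are negligible. So (6) and (7) give

$$
\nu^{1/2}(\log\widehat{\mathrm{RR}}_m-\log\mathrm{RR}_m)=\sum_jr_j+o_P(1).
$$

Direct computation shows that $n\mathrm Er_1^2\to\sigma^2$, $n\mathrm E\zeta_1^2=O(1)$ and

$$
\mu_n:=n\mathrm E(r_1\zeta_1)=-\frac{\nu^{1/2}}{1-D}\int\varphi_n(s)\int_0^{t_2}\eta_n(s,t)\Lambda(s,\mathrm dt)\,\mathrm ds.
$$

*Change in the target.* Under the alternative, $D(s,t)$ is multiplied by $\exp\{-\int_0^t\eta_n\,\mathrm d\Lambda\}$. Since $\int g_n=O(h)$, the functions $S_2$, $S_2^{-1}$ and $C$ change by $O(h\nu^{-1/2})$. The bounded density makes $D(s,\cdot)$ Lipschitz, uniformly in $s\in U_1$, so these three changes affect (15) and $B_m(u,v)$ by $o(\nu^{-1/2})$. Also $\int|f_u(1-s)-\varphi_n(s)|\,\mathrm ds\to0$. By (15), $\log\mathrm{RR}_m$ therefore changes by $\nu^{-1/2}\{\mu_n+o(1)\}$.

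*Likelihood ratio.* Write the likelihood ratio of observation $j$ as $1+\zeta_j+\epsilon_j$, so that $\mathrm E\epsilon_j=0$. If $\Delta_{1j}=1$, this ratio is

$$
\{1+\eta_n(Y_{1j},Y_{2j})\}^{\Delta_{2j}}\exp\Big\{-\int_0^{Y_{2j}}\eta_n(Y_{1j},t)\Lambda(Y_{1j},\mathrm dt)\Big\}.
$$

Thus $|\epsilon_j|\le cg_n^2(Y_{1j})/\nu$ in this case, and $n\mathrm E(\epsilon_1^2\Delta_{11})=O(1/\nu)$.

If $\Delta_{1j}=0$, the ratio is the conditional expectation, given the observation, of the likelihood ratio of $(T_1,T_2)$. The latter differs from one by at most $c\nu^{-1/2}g_n(T_1)$. Fix $\tau'\in(t_1,\tau_1)$. The part of $g_n$ on $(\tau',1]$ is exponentially small and may be dropped. On $\{\Delta_1=0\}$ we then have

$$
\mathrm E\{g_n(T_1)\mid T_2,Z_1,Z_2,\Delta_1\}\le b_n(T_2):=\min\Big\{1,\frac{ch}{\mathrm P(T_1>\tau'\mid T_2)}\Big\}.
$$

Indeed, the left side vanishes if $Z_1\ge\tau'$, and $\mathrm E\{g_n(T_1)\mid T_2\}\le ch$ because the density is bounded. Because the density is positive, $b_n(T_2)\to0$ almost surely. Jensen's inequality and dominated convergence now give

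$$
n\mathrm E\{\epsilon_1^2(1-\Delta_{11})\}\le\frac ch\,\mathrm E\{g_n(T_1)b_n(T_2)\}+o(1)\le c\,\mathrm Eb_n(T_2)+o(1)\to0.
$$

So $n\mathrm E\epsilon_1^2\to0$, and $\max_j|\zeta_j+\epsilon_j|=O(\nu^{-1/2})$. The log likelihood ratio of the sample is therefore

$$
\sum_j\zeta_j-\tfrac12n\mathrm E\zeta_1^2+o_P(1).
$$

*Conclusion.* Along any subsequence on which $\mu_n$ and $n\mathrm E\zeta_1^2$ converge, $(\sum r_j,\sum\zeta_j)$ is asymptotically normal. By Le Cam's third lemma, the alternative shifts the limit of $\sum r_j$ by $\lim\mu_n$. This equals the shift of the scaled target, so $\widehat{\mathrm{RR}}_m$ is regular.

Finally, for real $z$ take

$$
\eta_n(s,t)=-\frac{z\,\nu^{1/2}\varphi_n(s)\mathbb 1(t\le t_2)}{n(1-D)\,G(s,t)D(s,t)}.
$$

This is a local alternative with $\zeta_j=zr_j$. These alternatives form a locally asymptotically normal family with information $\sigma^2$, and the scaled target moves by $z\sigma^2+o(1)$. Hájek's convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2) shows that every regular limit law has a centred normal factor of variance $\sigma^4/\sigma^2=\sigma^2$. □

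### 5.2 The range of Bernstein orders

**Proposition 1** *Take complete data from $C(u,v)=uv\{1+(1-u)(1-v)\}$, which satisfies (C1) with $\beta=2$. Let $S_1(t_1)=1/2$, $0<S_2(t_2)<1$ and $m\sim Kn^\alpha$ with $\alpha>0$. Then (4) holds if and only if $2/5<\alpha<2$.*

*Proof* Sufficiency follows from Theorem 1.

Let $\alpha\le2/5$. Here $C^{(1)}(u,v)=v+(1-2u)v(1-v)$, so at $u=1/2$ Lemmas 1(a) and 2(a) give $D^*=D+O_*(n^{-1/2})$. On the other hand,

$$
B_m(u,v)=uv\{1+(1-1/m)^2(1-u)(1-v)\}.
$$

By Lemmas 4 and 5, (7) holds with an additional deterministic term of exact order $1/m$. Lemma 6 still applies, and $\nu^{1/2}/m$ stays away from zero. So (4) fails.

For $\alpha\ge2$, the second factor in (2) tends in probability to $b=(u-C(u,v))/C(u,v)>0$, by consistency of the empirical copula.

If $\alpha=2$, then $\nu$ has a positive finite limit. Since $D_{m,n}\ge0$, the first factor in (2) never lies in $(-1,0)$. The estimator thus avoids a fixed subinterval of $(-b/2,0)$ with probability tending to one, which rules out (4).

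If $\alpha>2$, then $h\log n=o(1/n)$. By Hoeffding's inequality, all weights are negligible except that of the index $j$ with $u_j=\hat u$. With probability bounded away from zero, $T_{2j}\le t_2/2$. On this event $D_{m,n}(\hat u,\hat v)$ and $\widehat{\mathrm{RR}}_m$ tend to zero in probability. Since $\nu\to0$, any limit law of the left side of (4) has an atom at zero. □

## 6 Discussion

Under (C1)–(C3), the standardized error of the Bernstein risk ratio estimator is described by one Gaussian field, whatever the copula and the censoring law. These affect only the standardization and the region on which the field is observed. Censoring of $T_1$ enters the variance through $1/G(t_1,0)$, and censoring of $T_2$ enters through $\kappa$. Under the density condition of Theorem 3, observations with a censored first component carry no first-order information about the local target.

Our results concern interior rectangles and censoring that is independent of the event times. The orders in (C3) undersmooth, so bands at $\alpha=2/5$ would need a bias correction. Theorem 3 compares estimators of the same smoothed target, and does not rank different smoothers or orders. The exponent $\varepsilon$ given by our proofs is small, and we have not studied finite-sample coverage. Data-driven choice of $m$ and the inclusion of covariates, both raised by Abrams et al. (2022), are not treated here.
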